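# The computational cost of a fixed rejection threshold in robust classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate loss for adversarially robust classification with a reject option should be calibrated, and it should be easy to minimize. We study whether these requirements are compatible, and find that the answer depends on the rejection threshold. When the threshold is fixed, or learned below a cap, we prove that every continuous non-increasing calibrated margin loss satisfying a nondegeneracy condition is NP-hard to minimize over generalized linear models. Under the Exponential Time Hypothesis, accuracy $\epsilon$ then requires time exponential in $\epsilon^{-\nu}$ for every $\nu<1/2$. In contrast, we exhibit a smooth, bounded, calibrated loss that can be globally minimized over linear models in quasi-polynomial time, on arbitrary data, once the cap is lifted. The same loss is NP-hard to minimize with the cap in place.

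## 1 Introduction and Motivation

A classifier exposed to manipulated inputs can limit the damage by declining to answer. The adversarial reject option loss models this by combining Chow's rejection cost [5] with a worst-case perturbation. It is discontinuous, so training uses a surrogate, and calibration is the usual test of whether the surrogate leads to the right decisions [15]. Without rejection, it was shown in [3] that convex margin losses fail this test for linear models, while suitable quasi-concave losses pass it. This was extended to generalized linear models in [2]. The reject option was added in [13], where shifted double ramp and double sigmoid losses were proposed. Most recently, [1] treated generalized linear models with a fixed rejection threshold and proved that quasi-concave even losses fail as well. These results constrain the shape of a calibrated loss. They leave open a question that decides its usefulness: *can any of the remaining losses be minimized efficiently?*

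Non-convexity alone does not answer this question. Any Lipschitz loss of a unit-norm linear predictor can be minimized to accuracy $\epsilon$ in time exponential in $\epsilon^{-2}\log(1/\epsilon)$ [16]; see also [14]. It is shown in [16] that polynomial time is impossible for one particular ramp loss, unless RP = NP. Faster algorithms are known when the output may use a smaller margin than its competitor [4, 6], but they do not minimize a given loss.

This work proves a lower bound for all calibrated losses meeting the conditions above, and for all continuous non-decreasing links. It also gives an algorithm that reduces the exponent from $\epsilon^{-2}$ to a power of $\log(1/\epsilon)$ for a suitable non-convex loss. The algorithm applies without rejection, and with rejection when the threshold is free to grow. Thresholds have been learned jointly with the classifier before [10]. Our results show that doing so can change the complexity of global minimization from exponential to quasi-polynomial.

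## 2 Problem setup and main results

### 2.1 Problem setup

We follow the notation of [1]. Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$ and $\mathcal Y=\{-1,1\}$. Fix a rational rejection cost $c\in(0,\frac12)$ and a budget $\gamma>0$. A classifier $f$ with threshold $\rho$ rejects $x$ when $|f(x)|\le\rho$. Its losses are

$$\ell_\rho(f,x,y)=(1-c)\mathbb 1_{yf(x)<-\rho}+c\,\mathbb 1_{yf(x)\le\rho},\qquad \ell^\gamma_\rho(f,x,y)=\sup_{\|x'-x\|\le\gamma}\ell_\rho(f,x',y).$$

For a continuous non-decreasing link $g$, let

$$\mathcal H_g=\{x\mapsto g(w\cdot x)+b:\ \|w\|=1,\ |b|\le G\}.$$

The learner chooses $\rho$ in an interval $[\rho_0,\rho_1]$. The setting of [1] is $\rho_0=\rho_1$. Put $\underline m=\max_{|t|\le1}(g(t)-g(t-\gamma))$ and $\overline m=\min_{|t|\le1}(g(t)-g(t+\gamma))$. The assumptions of [1], imposed on the whole interval, read

$$\rho_0>0,\qquad \rho_0\ge\tfrac12(\underline m-\overline m),\qquad g(1+\gamma)<G-\rho_1,\qquad g(-1-\gamma)>\rho_1-G. \tag{1}$$

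For a loss $\ell$, write

$$C_\ell(f,x,\eta)=\eta\,\ell(f,x,1)+(1-\eta)\,\ell(f,x,-1),\qquad C^\star_\ell(\eta)=\inf_{f\in\mathcal H_g,\,x\in\mathcal X}C_\ell(f,x,\eta).$$

We identify a function $\phi:\mathbb R\to\mathbb R_{\ge0}$ with the margin loss $\phi(yf(x))$.

**Definition 2.1.** *(Calibration) [3], [1, Definition 2.3]* A loss $\phi$ is calibrated with respect to $\ell^\gamma_\rho$ if for every $\epsilon>0$ there is $\delta>0$ such that, for all $\eta\in[0,1]$, $f\in\mathcal H_g$ and $x\in\mathcal X$,

$$C_\phi(f,x,\eta)-C^\star_\phi(\eta)<\delta\ \Longrightarrow\ C_{\ell^\gamma_\rho}(f,x,\eta)-C^\star_{\ell^\gamma_\rho}(\eta)<\epsilon .$$

**Definition 2.2.** *(Calibrated family)* A family $(\phi_\rho)_{\rho\in[\rho_0,\rho_1]}$ is calibrated if:

- $\phi_\rho(t)$ is continuous in $(t,\rho)$ and non-increasing in $t$;
- each $\phi_\rho$ is calibrated with respect to $\ell^\gamma_\rho$;
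- the minimal conditional risk $C^\star(\eta):=C^\star_{\phi_\rho}(\eta)$ does not depend on $\rho$.

The last condition says that the surrogate favors no threshold in advance. It is automatic when the threshold is fixed.

The scores $f(x)$ range over $I=[g(-1)-G,\ g(1)+G]$. Let

$$\tilde C_\rho(\alpha,\eta)=\eta\,\phi_\rho(\alpha)+(1-\eta)\,\phi_\rho(-\alpha),\qquad A_\rho(\eta)=\operatorname*{argmin}_{\alpha\in I}\tilde C_\rho(\alpha,\eta).$$

**Definition 2.3.** *(Informative family)* A calibrated family is informative if there is $r<1$ with the following property. For every $\rho\in[\rho_0,\rho_1]$ there are $f\in\mathcal H_g$, points $x_\pm$ of norm at most $r$, and probabilities $\eta_+>1-c$ and $\eta_-<c$, such that $f(x_\pm)\in A_\rho(\eta_\pm)$.

In words, a single classifier can be pointwise optimal for the surrogate while predicting both labels. To see why this is a weak requirement, fix the threshold. The usual passage from calibration to consistency assumes that some $f\in\mathcal H_g$ minimizes the conditional surrogate risk almost everywhere (compare [15]). If the loss is not informative, this assumption fails for every distribution on the open ball under which both $\eta(X)>1-c$ and $\eta(X)<c$ have positive probability.

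**Definition 2.4.** *(Surrogate minimization)* The input is a sample $S=((x_i,y_i))_{i\le n}$ with rational coordinates, of bit size $|S|$, and a rational accuracy $\epsilon\in(0,\frac14]$. The task is to find $f\in\mathcal H_g$ and $\rho\in[\rho_0,\rho_1]$ for which $\frac1n\sum_i\phi_\rho(y_if(x_i))$ is within $\epsilon$ of its minimum.

The dimension is part of the input. The losses, the link and the numbers $c,\gamma,G,\rho_0,\rho_1$ are fixed, and implicit constants may depend on them.

### 2.2 Main results

It was observed in [13, 1] that the minimizer of a calibrated conditional risk has to jump as $\eta$ varies. We need the following precise form of this observation.

**Lemma 2.5.** *[The jump is a tie across a barrier]* Assume (1), and let $\phi_\rho$ be continuous, non-increasing and calibrated.

1. The set $A_\rho(\eta)$ lies in $(-\infty,-\rho)$ if $\eta<c$, in $[-\rho,\rho]$ if $c<\eta<1-c$, and in $(\rho,\infty)$ if $\eta>1-c$.
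2. Suppose that $g$ is not constant on $[-1,1]$. Let $\alpha\in A_\rho(\frac12)$ and $\beta\in A_\rho(\eta_+)$, where $\eta_+>1-c$. Then $A_\rho(1-c)$ meets both $[\alpha,\rho)$ and $(\rho,\beta]$, and does not contain $\rho$.

The strict rejection inequality in [1, Theorem 2.7] is also stated at $\eta=1-c$, where this tie prevents it from holding. We therefore argue directly from Definition 2.1.

**Theorem 2.6.** *[A fixed or capped threshold is intractable]* Let $g$ be continuous and non-decreasing, and assume (1). For every informative calibrated family:

1. surrogate minimization cannot be solved in time polynomial in $|S|$ and $1/\epsilon$, unless P = NP;
2. it cannot be solved in time $|S|^{O(\epsilon^{-\nu})}$ for any $\nu<\frac12$, unless the Exponential Time Hypothesis (ETH) fails.

Both statements remain true when $\|w\|=1$ is relaxed to $\|w\|\le1$.

No differentiability is assumed of the loss or the link. The last sentence shows that the difficulty is not caused by the non-convexity of the sphere. Section A.7 shows that informativeness cannot be dropped from that version.

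For the positive result, let $g$ be the identity, and take $G,\rho_0,\rho_1$ rational. Fix rationals $\gamma_0<\gamma_1$ with $\gamma_0\ge\gamma$. Let $q$ be the probability density proportional to

$$\exp\Big(-\frac1{(t-\gamma_0)(\gamma_1-t)}\Big)\,\mathbb 1_{\gamma_0<t<\gamma_1},$$

and set

$$\sigma(t)=\int_t^\infty q(u)\,du,\qquad \phi_\rho(t)=(1-c)\,\sigma(t+\rho)+c\,\sigma(t-\rho). \tag{2}$$

This is the shifted double sigmoid of [13], with the sigmoid replaced by a smooth step that is constant outside $[\gamma_0,\gamma_1]$.

**Proposition 2.7.** If $\rho_0\ge\gamma_1$ and $\rho_1+\gamma_1\le G+1$, the family (2) is calibrated, with $\delta=\epsilon$ in Definition 2.1. If moreover $\rho_1+\gamma_1<1$, it is informative.

**Theorem 2.8.** *[A free threshold is quasi-polynomial]* Let $g$ be the identity and $G\ge1+\gamma_1+\rho_0$. Suppose that either $\rho_1\ge1+\gamma_1$, with any $\rho_0\in[0,\rho_1]$, or $\rho_0=\rho_1=0$. Then a deterministic algorithm solves surrogate minimization for (2), on every sample, in time $|S|^{O(\log^5(1/\epsilon))}$.

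**Corollary 2.9.** *[One loss, two complexities]* Let $g$ be the identity, $\gamma_1\le\rho_0<1-\gamma_1$ and $G>2+2\gamma_1$. The family (2) is calibrated for every $\rho_1\in[\rho_0,1+\gamma_1]$. If $\rho_1<1-\gamma_1$, both lower bounds of Theorem 2.6 apply to it. If $\rho_1=1+\gamma_1$, it can be minimized in quasi-polynomial time.

Thus a lower bound on the threshold, such as the condition $\rho>\gamma$ in [1], costs nothing. The obstacle is the upper bound.

The reason is a scaling property. For the loss (2), multiplying $(w,b,\rho)$ by a factor larger than one never increases the risk. This keeps the Lagrange multiplier of the norm constraint comparable to the total slope of the loss over the sample, which is what the algorithm uses. A capped rejection band cannot stretch. Points that should be rejected can then hold the informative coordinate of $w$ away from $1$, and the unused norm can encode a hard problem.

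The case $\rho_0=\rho_1=0$ is robust classification without rejection. There the loss is $\sigma$, which is calibrated for the adversarial 0–1 loss (Section A.4). The difference in loss shape between the two settings, found in [1], therefore comes with a quasi-polynomial versus exponential difference in running time under ETH.

## 3 Conclusion and Open problems

With a fixed rejection threshold, no informative calibrated loss in the class studied here can be minimized efficiently to high accuracy. For linear models, a smooth double step with a freely learned threshold can be minimized in quasi-polynomial time. The lower bound concerns worst-case minimization of the surrogate. It does not exclude efficient algorithms at constant accuracy or under distributional assumptions. We have not optimized the power of the logarithm in Theorem 2.8, and we do not settle the narrow range $1-\gamma_1\le\rho_1<1+\gamma_1$ in Corollary 2.9.

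## A Appendix

Section A.1 fixes notation and states the two external results that we use. Sections A.2 and A.3 prove the lower bound. Sections A.4 to A.6 treat the loss (2), and Section A.7 gives a calibrated loss whose minimization is trivial.

### A.1 Preliminary Notation and Cited Results

**Fact A.1.** *([7, 11]; see [8, Section 6])* There are constants $\Delta\in\mathbb N$ and $\zeta>0$ for which the following task is NP-hard: given a graph with $N$ vertices and maximum degree at most $\Delta$, find a cut within $\zeta N$ edges of the maximum. Under ETH, it cannot be solved in time $2^{O(N^{\nu'})}$ for any $\nu'<1$.

**Fact A.2.** *(Maurey [12])* Let $\mathcal Z$ be a subset of the Euclidean unit ball. Every point of its convex hull is within $m^{-1/2}$ of an average of $m$ elements of $\mathcal Z$, with repetitions allowed.

Let $\Theta=[-1,1]\times[-G,G]\times[\rho_0,\rho_1]$. For $\vartheta=(a,b,\rho)\in\Theta$ and $s\in\mathbb R$, put

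$$f_\vartheta(s)=g(as)+b,\qquad H_\vartheta(s)=\tilde C_\rho(f_\vartheta(s),1-c).$$

Here $a$ will be the first coordinate of $w$. An *anchor function* is a finite sum

$$F(\vartheta)=\sum_jp_j\,\phi_\rho\big(y_jf_\vartheta(s_j)\big),\qquad p_j\ge0,\quad s_j\in[-1,1],\quad y_j\in\mathcal Y.$$

It is the loss of a weighted sample on the first coordinate axis. We call it rational if all $p_j$ and $s_j$ are rational.

A *kernel* is a function $k(s)=(\tau^2-(s-s_0)^2)_+^5$, where $s_0$ and $\tau>0$ are rational and $[s_0-\tau,s_0+\tau]\subset(-1,1)$. Kernels are of class $C^4$.

### A.2 Proof of Lemma 2.5

*Proof.* We first note that $C^\star_{\ell^\gamma_\rho}(\eta)\le\min(\eta,1-\eta,c)$. Indeed, by (1), at $x=0$ the biases $-G$, $G$ and $-\frac12(g(\gamma)+g(-\gamma))$ give these three values.

Since $\ell^\gamma_\rho\ge\ell_\rho$, the target conditional risk is at least $\eta$, $c$ or $1-\eta$ according as $f(x)<-\rho$, $|f(x)|\le\rho$ or $f(x)>\rho$. By calibration, every pair $(f,x)$ with $f(x)\in A_\rho(\eta)$ minimizes the target conditional risk. This proves part 1.

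For part 2, choose $t\in[-1,1]$ with $g(t+\gamma)>g(t)$. Take $x=tw$ and $b=\rho-g(t)$, which is allowed by (1). Then $f(x)=\rho$, and a perturbation makes the score exceed $\rho$. At $\eta=1-c$ the target conditional risk is at least $(1-c)c+c>c$. Hence $\rho\notin A_\rho(1-c)$.

Letting $\eta\to1-c$ from either side, part 1 and compactness give $\alpha',\beta'\in A_\rho(1-c)$ with $\alpha'<\rho<\beta'$.

Now suppose that $\eta<\eta'$, $u\in A_\rho(\eta)$, $u'\in A_\rho(\eta')$ and $u'<u$. Since $\phi_\rho(t)-\phi_\rho(-t)$ is non-increasing,

$$0\le\tilde C_\rho(u,\eta')-\tilde C_\rho(u',\eta')\le\tilde C_\rho(u,\eta)-\tilde C_\rho(u',\eta)\le0 .$$

So $u$ and $u'$ belong to both sets. Consequently either $\alpha\le\alpha'$ or $\alpha\in A_\rho(1-c)$. Likewise either $\beta'\le\beta$ or $\beta\in A_\rho(1-c)$. Part 2 follows. $\square$

### A.3 Proof of Theorem 2.6

We first find a place on the barrier where a smoothed conditional risk has negative second derivative and positive fourth derivative. We then build a sample that holds the classifier at that place, with $a<1$. The two signs force the remaining coordinates of $w$ to describe a cut.

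**Lemma A.3.** Let $H$ be continuous on $[-1,1]$. Suppose that it attains its minimum at two interior points $s'<s''$ and is not constant between them. Then some kernel satisfies $\int k''H<0<\int k''''H$.

*Proof.* Choose $\bar s\in(s',s'')$ with $H(\bar s)>\min H$. Choose $\delta>0$ so small that $[s'-\delta,s''+\delta]\subset(-1,1)$, that $s'+\delta<\bar s<s''-\delta$, and that $H(s'+\delta)$ and $H(s''-\delta)$ are less than $H(\bar s)$. The second divided differences of $H$ on the triples

$$(s'-\delta,\ s',\ s'+\delta),\qquad(s'+\delta,\ \bar s,\ s''-\delta),\qquad(s''-\delta,\ s'',\ s''+\delta)$$

are respectively nonnegative, negative and nonnegative.

Let $H^\tau$ be the convolution of $H$ with the density proportional to $(\tau^2-s^2)^5_+$. It converges to $H$ uniformly on $[s'-\delta,s''+\delta]$ as $\tau\to0$. For small rational $\tau$, the mean value theorem for divided differences therefore gives $u_1<u_2<u_3$ and $\kappa>0$ such that $D=(H^\tau)''$ satisfies

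$$D(u_2)<-\kappa<\min(D(u_1),D(u_3)).$$

Consider the connected component of $\{D<-\kappa\}$ containing $u_2$. The function $D$ equals $-\kappa$ at both ends and is smaller inside, so it is not concave there. Hence some rational $s_0$ in this component has $D(s_0)<0<D''(s_0)$. For the kernel with parameters $s_0,\tau$, these two numbers are positive multiples of $\int k''H$ and $\int k''''H$. $\square$

Replacing $g$ by $\check g(t)=-g(-t)$ preserves the hypotheses of Theorem 2.6, because $\mathcal H_{\check g}=-\mathcal H_g$. It also preserves the computational problem, up to changing the signs of $x$, $y$ and $b$.

**Lemma A.4.** Under the hypotheses of Theorem 2.6, and after replacing $g$ by $\check g$ if necessary, there are a rational anchor function $F$, a kernel $k$ and $\kappa_0>0$ with the following property. Every $\vartheta$ in the compact set $K=\{F\le\min_\Theta F+\kappa_0\}$ satisfies

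$$0<a<1,\qquad \int k''H_\vartheta<0<\int k''''H_\vartheta. \tag{3}$$

*Proof.* Informativeness and Lemma 2.5(1) show that $g$ is not constant on $[-1,1]$. Fix $a^*\in(r,1)$.

**Step 1: choice of a threshold.** Each set $A_\rho(\frac12)$ is symmetric, because $\tilde C_\rho(\cdot,\frac12)$ is even and $A_\rho(\frac12)\subset[-\rho,\rho]\subset I$. Let $\alpha_0\ge0$ be the largest element of $\bigcup_\rho A_\rho(\frac12)$. It exists by compactness.

*Case 1: $\alpha_0>0$.* Choose $\rho^*$ with $\alpha_0\in A_{\rho^*}(\frac12)$.

*Case 2: $\alpha_0=0$.* The continuous function $e(s)=\min_\rho\tilde C_\rho(g(s)-g(0),\frac12)$ exceeds $e(0)$ somewhere on $[-1,1]$. Hence some $\bar s\in[-1,1]$ satisfies $e(a^*\bar s)<e(\bar s)$: otherwise, iterating $e(s)\le e(a^*s)$ would give $e\le e(0)$. Choose $\rho^*$ attaining the minimum that defines $e(a^*\bar s)$.

**Step 2: three anchors.** Put $U=g(r)-g(0)$ and $V=g(0)-g(-r)$. Informativeness at $\rho^*$ gives $\beta_\pm\in A_{\rho^*}(\eta_\pm)$ with $\beta_+-\beta_-\le U+V$. So $\beta_+\le U$ or $-\beta_-\le V$. Passing to $\check g$ and $-\bar s$ if necessary, we may assume $\beta_+\le U$. Since $-\beta_->\rho^*\ge\alpha_0$, we also have $\beta_++\alpha_0\le U+V$.

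Let $b^*=-g(0)+\min(0,V-\alpha_0)$. By (1), $|b^*|\le G$. Moreover,

$$g(-r)+b^*\le-\alpha_0\le g(0)+b^*\le0,\qquad g(r)+b^*\ge\beta_+>\alpha_0 .$$

There are therefore $-r\le t_1\le0\le t_2<t_3\le r$ at which $g+b^*$ equals $-\alpha_0$, $\alpha_0$ and $\beta_+$ respectively. In Case 1 take $t_2$ as large as possible, and note that $t_2>0$. In Case 2 take $t_1=t_2=0$. Set $s_j=t_j/a^*\in(-1,1)$ and

$$F_1(\vartheta)=\tilde C_\rho(f_\vartheta(s_1),\tfrac12)+\tilde C_\rho(f_\vartheta(s_2),\tfrac12)+\tilde C_\rho(f_\vartheta(s_3),\eta_+).$$

This anchor function is at least $2C^\star(\frac12)+C^\star(\eta_+)$, with equality at $\vartheta^*=(a^*,b^*,\rho^*)$. So every $\vartheta\in M_1:=\operatorname{argmin}_\Theta F_1$ satisfies

$$f_\vartheta(s_1),\ f_\vartheta(s_2)\in A_\rho(\tfrac12),\qquad f_\vartheta(s_3)\in A_\rho(\eta_+).$$

In particular $f_\vartheta(s_2)<f_\vartheta(s_3)$, which forces $a>0$. By Lemma 2.5(2) and the intermediate value theorem on $[s_2,s_3]$, the function $H_\vartheta$ satisfies the hypothesis of Lemma A.3.

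**Step 3: excluding $a=1$.** In Case 1, a point of $M_1$ with $a=1$ would give $g(s_2)-g(s_1)\le2\alpha_0$. But $s_2>t_2$ and $s_1\le t_1$, so the maximality of $t_2$ gives $g(s_2)-g(s_1)>2\alpha_0$. No such point exists, and we set $F_2=0$.

In Case 2, every point of $M_1$ has $b=-g(0)$. Set $F_2(\vartheta)=\tilde C_\rho(f_\vartheta(\bar s),\frac12)$. A point of $M_1$ with $a=1$ has

$$F_2(\vartheta)\ge e(\bar s)>e(a^*\bar s)=F_2(\vartheta^*).$$

In both cases, $0<a<1$ throughout $M_2:=\operatorname{argmin}_{M_1}F_2$.

**Step 4: a single kernel.** Let $F_3,F_4,\dots$ enumerate the anchor functions $\vartheta\mapsto H_\vartheta(s)$ for rational $s\in[-1,1]$, and put $M_j=\operatorname{argmin}_{M_{j-1}}F_j$. These sets are nonempty, compact and nested. All points of their intersection give the same function $H_\vartheta$ on $[-1,1]$. Let $k$ be a kernel for this function, as in Lemma A.3. The relatively open set $O\subset\Theta$ defined by (3) contains the intersection, so it contains some $M_J$.

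We use an elementary fact. Let $M$ be compact and let $F',F''$ be continuous. If all minimizers of $F''$ on $\operatorname{argmin}_MF'$ lie in $O$, then $\operatorname{argmin}_M(\Lambda F'+F'')\subset O$ for large $\Lambda$. Indeed, as $\Lambda\to\infty$, every limit point of minimizers of $\Lambda F'+F''$ minimizes $F''$ on $\operatorname{argmin}_MF'$.

Applying this successively on $M_{J-2},\dots,M_1,\Theta$ gives a positive combination $F$ of $F_1,\dots,F_J$ with $\min_{\Theta\setminus O}F>\min_\Theta F$. The strict inequality survives small uniform perturbations, so $F$ can be made rational. Any $\kappa_0$ smaller than the gap completes the proof. $\square$

*Proof of Theorem 2.6.* It suffices to treat the constraint $\|w\|\le1$. Adding a coordinate on which all sample points vanish turns such an instance into an equivalent one with $\|w\|=1$.

**Step 1: the smoothed loss.** Take $F$, $k$ and $K$ from Lemma A.4. There is $a_0>0$ such that $a_0\le a\le1-a_0$ on $K$. For a rational $\delta>0$, define the even function

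$$\Psi_\vartheta(z)=\frac12\sum_\pm\int k(s)\,\tilde C_\rho\big(g(as\pm\delta z)+b,\ 1-c\big)\,ds .$$

For $\vartheta\in K$ it equals $\frac12\sum_\pm\int k(s\mp\delta z/a)H_\vartheta(s)\,ds$, so it is of class $C^4$. For $j=2,4$, the quantity $(a/\delta)^j\Psi_\vartheta^{(j)}(z)$ is a continuous function of $(\vartheta,\delta z)$, equal to $\int k^{(j)}H_\vartheta$ at $z=0$. By (3) and compactness, we can fix $\delta$ and constants $c_0,C_0>0$ such that

$$-C_0\le\Psi_\vartheta''(z)\le-c_0,\qquad c_0\le\Psi_\vartheta''''(z)\le C_0\qquad(\vartheta\in K,\ |z|\le2). \tag{4}$$

We also take $\delta$ small enough that $s^2+2\delta^2\le1$ on the support of $k$.

**Step 2: the sample.** Let $(\{1,\dots,N\},E)$ be a graph as in Fact A.1, with $N$ large. Write $w=(a,v)\in\mathbb R\times\mathbb R^N$ and put $T=N^3$.

For $u\in\mathbb R^N$ with $\|u\|^2\le2$, the *block* of $u$ consists of the points $(s,\pm\delta u)\in\mathcal X$, where $s\in T^{-1}\mathbb Z$ lies in the support of $k$. Each point has label $1$ with weight $(1-c)k(s)/(2T)$, and label $-1$ with weight $c\,k(s)/(2T)$.

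The weighted loss of a block is a Riemann sum for $\Psi_\vartheta(u\cdot v)$. Each integrand is the product of $k$ with a bounded monotone function of $s$, so its total variation is bounded. The error is therefore $O(1/T)$, uniformly over all feasible parameters.

The sample consists of:

- the sample on the first axis that defines $F$, with its weights multiplied by an integer $\Lambda$;
- the block of the basis vector $e_i$ for each vertex $i$, multiplied by $1/N$;
- the block of $e_i-e_j$ for each edge $ij$, multiplied by $\mu/N^2$, where $\mu\in(0,1]$ is a rational constant chosen below.

Its weighted loss is $\Lambda F(\vartheta)+J_\vartheta(v)+O(N^{-3})$, where

$$J_\vartheta(v)=\frac1N\sum_i\Psi_\vartheta(v_i)+\frac\mu{N^2}\sum_{ij\in E}\Psi_\vartheta(v_i-v_j).$$

The total loss of the blocks lies between $0$ and a constant $B_0$. Fix $\Lambda>(B_0+1)/\kappa_0$. Comparing with a minimizer of $F$ and $v=0$, we see that any solution within $1$ of the optimum has $\vartheta\in K$.

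The total weight is $O(1)$, and the weights have a common denominator polynomial in $N$. Repeating points thus gives an ordinary sample of polynomial size. The construction uses only finitely many rational constants that depend on the loss and the link, and it never evaluates either function.

**Step 3: reading off a cut.** We use the standard device of enforcing Boolean values by a quartic penalty. Fix a feasible solution with $\vartheta\in K$, and drop the subscript $\vartheta$. Put $h=1-a^2\in[a_0,1]$ and write $v=\sqrt{h/N}\,\xi$, so that $\|\xi\|^2\le N$. Let $\omega\in\{-1,1\}^N$ be the sign vector of $v$, with ties broken arbitrarily.

Write $\Psi(z)=\chi(z^2)$. Since $\Psi$ is even, (4) gives, for $0<z\le2$,

$$\chi'(z^2)=\frac{\Psi'(z)}{2z}\le0,\qquad \chi''(z^2)=\frac1{4z^3}\int_0^zt\,\Psi'''(t)\,dt\ge\frac{c_0}{12}.$$

Expand $\chi$ around $h/N$. The first-order terms have a nonnegative sum, because $\chi'\le0$ and $\sum_i(\xi_i^2-1)\le0$. Also $(\xi_i^2-1)^2\ge(\xi_i-\omega_i)^2$. Hence

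$$\frac1N\sum_i\Psi(v_i)\ge\chi(h/N)+\frac{c_0h^2}{24N^3}\|\xi-\omega\|^2. \tag{5}$$

Let $A=-\Psi''(0)/2\in[c_0/2,C_0/2]$. By (4),

$$0\le\Psi(z)-\Psi(0)+Az^2\le C_0z^4/24\qquad(|z|\le2). \tag{6}$$

The quadratic form $Q(\xi)=\sum_{ij\in E}(\xi_i-\xi_j)^2$ has operator norm at most $2\Delta$, and $Q(\omega)=4\operatorname{cut}(\omega)$. So

$$Q(\xi)\le4\operatorname{cut}(\omega)+4\Delta\sqrt N\,\|\xi-\omega\|. \tag{7}$$

Let $\omega^*$ be a maximum cut and $v^*=\sqrt{h/N}\,\omega^*$. This vector is feasible with the same $\vartheta$. Its vertex term equals $\chi(h/N)$, and the remainders in (6) contribute $O(N^{-3})$ to its edge term. With $z=\|\xi-\omega\|/\sqrt N$, inequalities (5)–(7) give

$$N^2\big(J(v)-J(v^*)\big)\ge\frac{c_0h^2}{24}z^2-4\Delta\mu Ah\,z+4\mu Ah\,\frac{\operatorname{cut}(\omega^*)-\operatorname{cut}(\omega)}N-O(1/N).$$

The first two terms have sum at least $-24\Delta^2\mu^2C_0^2/c_0$. Choose $\mu$ so that $24\Delta^2\mu C_0^2/c_0\le c_0a_0\zeta$. If $\operatorname{cut}(\omega)<\operatorname{cut}(\omega^*)-\zeta N$, the third term exceeds $2\mu c_0a_0\zeta$, and therefore

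$$J(v)-J(v^*)\ge\mu c_0a_0\zeta\,N^{-2}-O(N^{-3}).$$

Since the total weight is bounded, there is a rational constant $c_1>0$ such that, for large $N$, every solution of accuracy $\epsilon=c_1N^{-2}$ yields a cut within $\zeta N$ edges of the maximum.

Part 1 now follows from Fact A.1. An algorithm as in part 2 would find such a cut in time $2^{O(N^{2\nu}\log N)}$, which Fact A.1 excludes under ETH. $\square$

### A.4 Proof of Proposition 2.7

*Proof.* We show that the surrogate dominates the target and has the same minimal conditional risk. The same argument is used for the ramp loss in [9].

With $t=yf(x)$, we have

$$\ell^\gamma_\rho(f,x,y)=(1-c)\mathbb 1_{t+\rho<\gamma}+c\,\mathbb 1_{t-\rho\le\gamma}\le\phi_\rho(t),$$

because $\sigma=1$ on $(-\infty,\gamma]$. Thus $C^\star_{\phi_\rho}(\eta)\ge C^\star_{\ell^\gamma_\rho}(\eta)\ge\min(\eta,1-\eta,c)$.

Since $\rho\ge\gamma_1$, the loss $\phi_\rho$ takes the values $1$, $c$ and $0$ at the points $-\rho-\gamma_1$, $0$ and $\rho+\gamma_1$ of $I$. Both minimal risks therefore equal $\min(\eta,1-\eta,c)$, and the target excess is at most the surrogate excess.

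For informativeness, take $b=0$, $x_\pm=\pm(\rho+\gamma_1)w$, $\eta_+=1$, $\eta_-=0$ and $r=\rho_1+\gamma_1$. $\square$

In the same way, $\sigma(t)$ dominates the adversarial 0–1 loss $\mathbb 1_{t\le\gamma}$, and both have minimal conditional risk $\min(\eta,1-\eta)$. So $\sigma$ is calibrated in the setting without rejection.

### A.5 Proof of Theorem 2.8

Put $\beta=(b,\rho)$. The empirical risk has the form

$$R(w,\beta)=\sum_{i=1}^{2n}p_i\,\sigma(z_i\cdot w+\zeta_i\cdot\beta),\qquad p_i\ge0,\quad\sum_ip_i=1,$$

where each example $(x,y)$ contributes two terms, with $z_i=yx$ and $\zeta_i=(y,\pm1)$. Let $\mathcal B=\mathbb R\times[\rho_0,\infty)$ in the first case of the theorem, and $\mathcal B=\mathbb R\times\{0\}$ in the second. In both cases,

$$s\mathcal B\subset\mathcal B\qquad\text{for all }s\ge1. \tag{8}$$

Every $\beta\in\mathcal B$ can be replaced by a feasible one without changing the risk. To see this, put $B=1+\gamma_1$. The risk depends on $\beta$ through the intercepts $b+\rho$ and $b-\rho$. It is constant in each of them on $[B,\infty)$ and on $(-\infty,-B]$. Clip both intercepts to $[-B,B]$. If their difference drops below $2\rho_0$, then the upper one was above $B$ or the lower one was below $-B$. Move that one outward until the difference is $2\rho_0$. The resulting parameters satisfy $|b|\le B+\rho_0\le G$ and $\rho\in[\rho_0,\rho_1]$.

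Consequently $R(w,\beta)-\epsilon|w\cdot e_1|$ has a minimizer $(w^*,\beta^*)$ over $\{\|w\|=1\}\times\mathcal B$ with $\beta^*$ feasible. Its risk is at most $\min R+\epsilon$. Choose $e\in\{\pm e_1\}$ with $e\cdot w^*\ge0$, and put

$$t_i=z_i\cdot w^*+\zeta_i\cdot\beta^*,\qquad \bar q=\sum_ip_i\,q(t_i),\qquad\kappa=1+2/\gamma_0 .$$

**Lemma A.5.** There is $\lambda>0$ such that

$$\lambda w^*=\epsilon e+\sum_ip_i\,q(t_i)z_i,\qquad \lambda\le\epsilon+\bar q\le\kappa\lambda. \tag{9}$$

*Proof.* The vector $w^*$ minimizes the smooth function $R(w,\beta^*)-\epsilon\,e\cdot w$ on the sphere. Since $\sigma'=-q$, Lagrange's condition gives the identity in (9) for some real $\lambda$.

By (8), the derivative of $s\mapsto R(w^*,s\beta^*)$ at $s=1$ is nonnegative. That is, $\sum_ip_iq(t_i)\,\zeta_i\cdot\beta^*\le0$. Taking the inner product of the identity with $w^*$, we get

$$\lambda\ge\sum_ip_iq(t_i)\,z_i\cdot w^*\ge\sum_ip_iq(t_i)\,t_i\ge\gamma_0\bar q,$$

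because $q$ vanishes below $\gamma_0$. In particular $\lambda\ge0$. Taking norms in the identity gives $\epsilon-\bar q\le\lambda\le\epsilon+\bar q$. Hence $\epsilon+\bar q\le\lambda+2\bar q\le\kappa\lambda$. $\square$

**Lemma A.6.** There is an integer $L=O(\log^2(1/\epsilon))$ such that

$$|q(t')-q(t)|\le2L\,|t'-t|\,(q(t)+\epsilon)\qquad\text{whenever }|t'-t|\le1/L .$$

*Proof.* On $(\gamma_0,\gamma_1)$ write $q=e^{-W}/Z$, where $W(t)=1/((t-\gamma_0)(\gamma_1-t))$. Then $|W'|\le(\gamma_1-\gamma_0)W^2$.

Where $W\le2\log(1/\epsilon)$, this gives $|q'|\le4(\gamma_1-\gamma_0)\log^2(1/\epsilon)\,q$. Elsewhere, $W^2e^{-W}\le\epsilon W^2e^{-W/2}\le3\epsilon$, so $|q'|\le3(\gamma_1-\gamma_0)\epsilon/Z$.

Thus $|q'|\le L(q+\epsilon)$ on $\mathbb R$ for a suitable $L$, and $\log(q+\epsilon)$ is $L$-Lipschitz. The claim follows from $e^u-1\le2u$ on $[0,1]$. $\square$

*Proof of Theorem 2.8.* The algorithm guesses a sequence of corrections to its current vector. Guessing in stages also appears in [6], for a different objective. Here Lemmas A.5 and A.6 let us halve the error at each stage using only polylogarithmically many sample points.

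**Step 1: halving the error.** Let $\mathcal Z=\{0,\pm e_1\}\cup\{\pm z_i\}_i$, a set of at most $2n+3$ vectors. Let $m=\lceil(8\kappa L)^2\rceil$, and let $\mathcal Z_m$ be the set of averages of $m$ elements of $\mathcal Z$. Define

$$\mathcal T(w)=\frac1\lambda\Big(\epsilon e+\sum_ip_i\,q(z_i\cdot w+\zeta_i\cdot\beta^*)\,z_i\Big).$$

By (9), $\mathcal T(w^*)=w^*$ and $w^*\in\kappa\operatorname{conv}\mathcal Z$.

Suppose that $\|w-w^*\|\le\delta\le1/L$. Then $w^*-\mathcal T(w)$ is a linear combination of the $z_i$. By Lemma A.6 and (9), the absolute values of its coefficients have sum at most

$$2L\delta(\bar q+\epsilon)/\lambda\le2\kappa L\delta .$$

So $w^*-\mathcal T(w)\in2\kappa L\delta\operatorname{conv}\mathcal Z$. By Fact A.2, some $u\in\mathcal Z_m$ satisfies

$$\|\mathcal T(w)+2\kappa L\delta\,u-w^*\|\le\delta/4. \tag{10}$$

**Step 2: guessing the scalars.** The map $\mathcal T$ depends on the unknown triple $(e,\lambda,\beta^*)$. By (9), $\lambda\in[\epsilon/\kappa,\ 1+\max q]$, and $\beta^*$ lies in the feasible box. Enumerate both values of $e$, together with grids for $\lambda$ and $\beta^*$ whose mesh is a small constant times $\epsilon^3$. There are $\operatorname{poly}(1/\epsilon)$ triples $(\hat e,\hat\lambda,\hat\beta)$.

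For each triple, let $\hat{\mathcal T}$ be the corresponding map, with the values of $q$ computed to the accuracy of the mesh. Since $q$ is bounded and Lipschitz, the triple nearest to $(e,\lambda,\beta^*)$ satisfies

$$\|\hat{\mathcal T}(w)-\mathcal T(w)\|\le\epsilon/4\qquad\text{for all }w. \tag{11}$$

**Step 3: the search.** Put $\delta_j=2^{-j}/L$, and let $J$ be the first index with $\delta_J\le\epsilon$. For every triple and every sequence $u_0,\dots,u_J\in\mathcal Z_m$, compute

$$w^{(0)}=\kappa u_0,\qquad w^{(j+1)}=\hat{\mathcal T}(w^{(j)})+2\kappa L\delta_j\,u_{j+1}\quad(0\le j<J).$$

If $w^{(J)}\ne0$, record the candidate $(\hat w,\hat\beta)$, where $\hat w$ is a rational unit vector within $\epsilon$ of $w^{(J)}/\|w^{(J)}\|$. Such a vector is found in polynomial time by stereographic projection. Evaluate the risk of every candidate to within $\epsilon$, and return the best.

Consider the nearest triple. By Fact A.2, some $u_0$ gives $\|w^{(0)}-w^*\|\le\kappa/\sqrt m\le\delta_0$. If $\|w^{(j)}-w^*\|\le\delta_j$ and $j<J$, then (10) and (11) show that some $u_{j+1}$ gives

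$$\|w^{(j+1)}-w^*\|\le\delta_j/4+\epsilon/4\le\delta_{j+1}.$$

So one candidate has $\|\hat w-w^*\|\le3\epsilon$ and $\|\hat\beta-\beta^*\|\le\epsilon$. The function $R$ is Lipschitz with a constant independent of the sample, so the returned solution has risk at most $\min R+O(\epsilon)$. Dividing $\epsilon$ by a constant gives the required accuracy.

**Step 4: running time.** We have $m=O(\log^4(1/\epsilon))$ and $J=O(\log(1/\epsilon))$. There are at most $\operatorname{poly}(1/\epsilon)\,(2n+3)^{m(J+1)}$ candidates. Each takes time $\operatorname{poly}(|S|,1/\epsilon)$, since $q$ and $\sigma$ can be evaluated to accuracy polynomial in $\epsilon$ within that time. The total is $|S|^{O(\log^5(1/\epsilon))}$. $\square$

### A.6 Proof of Corollary 2.9

*Proof.* For the identity link, $\frac12(\underline m-\overline m)=\gamma<\rho_0$, and $1+\gamma+\rho_1<2+2\gamma_1<G$. So (1) holds, and the family is calibrated by Proposition 2.7. If $\rho_1<1-\gamma_1$, it is informative and Theorem 2.6 applies. If $\rho_1=1+\gamma_1$, Theorem 2.8 applies, since $G>1+\gamma_1+\rho_0$. $\square$

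### A.7 A Calibrated Loss That Is Not Informative

Let $g$ be the identity, fix $\rho\ge\gamma_1$ and $G\ge\rho+2+\gamma_1$, and consider

$$\phi(t)=(1-c)\,\sigma(t+\rho)+c\,\sigma(t-\rho-2).$$

Condition (1) holds, and the proof of Proposition 2.7 shows that $\phi$ is calibrated. Take any sample and any $f$ with $\|w\|\le1$.

If some sample point has $f(x)>\rho+2$, then all have $f(x)>\rho$. Every negative example then has loss $1$, so the constant classifier $G$ is at least as good as $f$. Symmetrically, $-G$ is at least as good if some point has $f(x)<-\rho-2$. In the remaining case every example has loss at least $c$, and the constant $0$ is at least as good.

One of three constant classifiers is therefore always optimal, and minimization over $\|w\|\le1$ is trivial. This is the degenerate behavior that Definition 2.3 excludes.
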